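# Almost-Sure Linear Convergence of EM for Structured Covariance Estimation with Missing Data: A Sharp Joint-Observation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the expectation–maximization (EM) algorithm for estimating an $N\times N$ covariance matrix from $K\ge N$ incomplete snapshots under an arbitrary closed constraint. Aubry, De Maio, Marano, and Rosamilia showed that its limit points are stationary. Here, every two sensors are assumed to be observed together in at least $N-1$ snapshots. Then, for almost every data set, there is at most one maximum likelihood estimate, and every EM sequence with a positive definite limit point converges linearly, whatever the initialization. Such a limit point always exists if the noise power is bounded away from zero. No convexity, smoothness, or semialgebraicity of the constraint is required. The threshold is sharp: with $N-2$ joint observations, there are a pattern and a compact constraint for which EM fails to converge with positive probability. With $N$ joint observations and iterates in a fixed compact range, the expected number of iterations that raise the log-likelihood by more than $\varepsilon$ is $O(\ln(1/\varepsilon))$, uniformly over constraints.

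## I. Introduction

An array radar does not always receive a sample from each of its channels. Switched front ends, failed links, and intermittent faults leave gaps in the snapshots from which the disturbance covariance is learned. Aubry, De Maio, Marano, and Rosamilia [1] handled these gaps with an EM algorithm [2] whose maximization step enforces prior structure, such as a noise floor, a rank bound, or a symmetry.

Their main theoretical result [1, Proposition 1] allows any closed constraint. It states that the iterations are well defined and increase the likelihood. For closed sets of positive definite matrices, it adds that the iterates are bounded and that their limit points are B-stationary. It does not establish that the iterates converge, and the discussion of the rate in [1, Remark 1] takes convergence as a hypothesis. The literature offers three kinds of results on this question.

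- *Convergence of the iterates* is known under conditions such as isolated stationary points and a unique maximization step [3], [4]. Noll [5], [6] obtains it under definability hypotheses, which include semialgebraic models. The rate in [6] is sublinear in general, and may be linear under transversality.
- *Linear rates* are known under a bound on the missing information [7], under a logarithmic Sobolev inequality [8], or from a suitable initialization [9]. The general guarantee of [7] is $O(1/\varepsilon)$ iterations for approximate stationarity.
- *Generic regularity* of critical points is known after a linear perturbation of a semialgebraic [10] or convex [11] problem. These results do not apply directly here. The constraint is arbitrary, and changing an incomplete snapshot does not perturb the objective linearly.

This paper keeps the arbitrary closed constraints of [1] and replaces the above assumptions by a count that can be read from the missing-data pattern. Suppose that every two sensors are observed together at least $N-1$ times. Then, for almost every data set, every EM sequence with a positive definite limit point converges linearly, and the maximum likelihood (ML) estimate is unique when it exists. No snapshot has to be complete. A condition on the pattern is unavoidable, since the statement is false with $N-2$ in place of $N-1$.

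Several tools are borrowed. Minty's parametrization [12] was used for genericity arguments in [11]. Deriving a linear rate from an error bound follows Luo and Tseng [13]. Excluding ties by comparing gradients with respect to the data is the idea of Cox [14]. The counterexample adapts the spiral used for gradient methods in [15]. The iteration count covers near-critical points in the spirit of Yomdin [16]; logarithmic expected complexity for randomly perturbed convex problems appears in [17]. The ingredients specific to this paper are a volume estimate for Gram matrices with prescribed zero patterns and a damping argument that reaches the exact threshold.

Section II describes the model. Section III states the results, and Section IV concludes. All proofs are in the Appendix.

### A. Notation

$\mathbb H^N$ is the real space of $N\times N$ Hermitian matrices. It has dimension $n=N^2$ and inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Its positive definite cone is $\mathbb H^N_{++}$, and
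$$\mathcal W_a=\{M: a^{-1}I\preceq M\preceq aI\},\qquad a\ge1.$$
The conjugate transpose is $(\cdot)^\dagger$, the imaginary unit is $j$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. "Volume", "null", and "almost every" refer to Lebesgue measure. The letter $c$ denotes a positive constant that may change from line to line.

## II. Problem Formulation

Let $N\ge2$. The snapshots $r_1,\dots,r_K\in\mathbb C^N$ are modeled as independent $CN(0,M)$ vectors. Only $y_i=A_ir_i$ is observed, where $A_i$ consists of $p_i$ distinct rows of $I$. Put $m=\sum_ip_i$ and $y=(y_1,\dots,y_K)\in\mathbb C^m$. For $H\in\mathbb H^N$, write $H_i=A_iHA_i^\dagger$. The log-likelihood is
$$\mathcal L_y(M)=-m\ln\pi-\sum_{i=1}^K\big[\ln\det M_i+y_i^\dagger M_i^{-1}y_i\big].$$

As in [1], it is maximized over a nonempty set $\mathcal C=\mathcal B\cap\mathbb H^N_{++}$, with $\mathcal B$ closed in $\mathbb H^N$. Such a set is called *admissible*.

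Set $u_i=M_i^{-1}y_i$, $u=(u_1,\dots,u_K)$, and
$$\Phi(u)=\sum_{i=1}^KA_i^\dagger u_iu_i^\dagger A_i .$$
The E-step averages the conditional moments $\mathbb E[r_ir_i^\dagger\mid y_i,M]$, which gives
$$\mathcal E(M)=M+\frac1K\,M\Big[\Phi(u)-\sum_iA_i^\dagger M_i^{-1}A_i\Big]M. \tag{1}$$
An *EM sequence* starts from any $M^{(0)}\in\mathcal C$ and obeys
$$\Sigma^{(h)}=\mathcal E(M^{(h)}),\qquad M^{(h+1)}\in\operatorname*{arg\,min}_{M\in\mathcal C}\big[\ln\det M+\operatorname{tr}(M^{-1}\Sigma^{(h)})\big]. \tag{2}$$
Ties in this M-step may be broken arbitrarily. A *fixed point* is a matrix of $\mathcal C$ that is one of its own possible updates. At a fixed point, the objective in (2) has the same gradient as $-\mathcal L_y/K$, so fixed points are B-stationary.

Finally, let $T_k$ be the set of snapshots in which sensor $k$ is observed, and define
$$K_{kl}=|T_k\cap T_l|,\qquad \kappa=\min_{k,l}K_{kl}.$$
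For complete data, $\kappa=K$.

## III. Convergence of the Estimation Procedure

### A. Linear Convergence of the Iterates

The following proposition is the main result.

**Proposition 1.** *Let $K\ge N$ and $\kappa\ge N-1$, and let $\mathcal C$ be admissible. For all $y$ outside a null set, which depends only on $\mathcal C$ and the selection matrices, the following hold.*

- *Every compact subset of $\mathbb H^N_{++}$ contains finitely many fixed points, and distinct fixed points have distinct likelihoods. In particular, there is at most one ML estimate.*
- *Every EM sequence with a positive definite limit point converges to a fixed point $M^\star$. Moreover, there are $c>0$ and $\vartheta\in(0,1)$, depending on $y$ and the sequence, such that for all $h$*
$$\|M^{(h)}-M^\star\|\le c\,\vartheta^h,\qquad 0\le\mathcal L_y(M^\star)-\mathcal L_y(M^{(h)})\le c\,\vartheta^{2h}.$$

*Proof:* See Appendix B.

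In the following two cases a positive definite limit point exists automatically.

**Corollary 1.** *Under the hypotheses of Proposition 1, suppose that one of the following holds.*

1. *There is $\sigma^2>0$ such that $M\succeq\sigma^2I$ for all $M\in\mathcal C$.*
2. *For some $d<N$, every $M\in\mathcal C$ is a positive multiple of $I$ plus a positive semidefinite matrix of rank at most $d$, and some $d+1$ sensors are observed together in at least $d+1$ snapshots.*

*Then, for almost every $y$, the ML estimate exists and is unique, and every EM sequence converges linearly to a fixed point.*

*Proof:* See Appendix D.

The first case is the eigenvalue bound used in [1] to prove the second item of its Proposition 1. It includes all compact admissible sets and all noise-floor models of that paper. The second case includes the low-rank model used there to detect the number of sources, whose closure contains singular matrices. With $d=N-1$, it includes every admissible set once $N$ snapshots are complete.

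**Remark 1.** The switching scheme of [1, Remark 1] has $N=10$ and $\kappa\ge3\lfloor K/5\rfloor$, so Proposition 1 applies for $K\ge15$. Suppose instead that entries are lost independently with probability $p_{\rm m}$, and that $\mu=K(1-p_{\rm m})^2\ge2N$. The Chernoff bound then gives $\mathbb P(\kappa<N)\le N^2e^{-\mu/8}$.

**Remark 2.** The conclusions hold with probability one under any data law that has a density, so the Gaussian model and the constraint may both be misspecified. The null set cannot be removed. For complete data with sample covariance $I$ and $\mathcal C=\{\operatorname{diag}(1,2),\operatorname{diag}(2,1)\}$, an EM sequence may alternate forever. Also, Proposition 1 does not assert that $M^\star$ is the ML estimate.

**Remark 3.** At the threshold, the data need not move the E-step in every direction. Take $N-1$ complete snapshots, let the others miss only sensor $N$, and let $\mathcal C=\{M\succ0:M^{-1}(N,N)\le1\}$. For almost every $y$, the ML estimate predicts sensor $N$ from the others without error on the complete snapshots. Hence $u_i(N)=0$ on those snapshots, and the derivative of (1) with respect to $y$ is not onto at the ML estimate. The proof recovers the lost direction by damping the E-step. Damping is used only in the analysis.

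### B. Sharpness of the Threshold

**Proposition 2.** *Let $K\ge N\ge2$. Suppose that $N-2$ snapshots are complete and the others miss only sensor $N$, so that $\kappa=N-2$. There are a compact set $\mathcal C\subset\mathbb H^N_{++}$, a matrix $M^{(0)}\in\mathcal C$, and a nonempty open set of data for which no EM sequence starting from $M^{(0)}$ converges.*

*Proof:* See Appendix E.

This open set has positive probability under every nonsingular Gaussian law. With $M$ parametrized by its entries, the example meets all hypotheses of [1, Proposition 1]. Those hypotheses alone therefore do not give almost sure convergence, and $N-1$ is the smallest lower bound on $\kappa$ that works for all patterns.

### C. Number of Iterations

One exit condition in [1] is that the log-likelihood increases by at most a tolerance $\varepsilon$. Fix $a\ge1$. Let $\mathcal T(\varepsilon)$ be the supremum, over all EM sequences contained in $\mathcal W_a$, of the number of indices $h$ with
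$$\mathcal L_y(M^{(h+1)})-\mathcal L_y(M^{(h)})>\varepsilon .$$
Each such sequence meets the exit condition within $\mathcal T(\varepsilon)+1$ iterations. Monotonicity alone gives $\mathcal T(\varepsilon)=O(1/\varepsilon)$.

**Proposition 3.** *Let $\kappa\ge N$, and let the snapshots be independent $CN(0,M_{\rm true})$ vectors with $M_{\rm true}\succ0$. There is a constant $c$, depending only on $a$, $M_{\rm true}$, and the selection matrices, such that for every admissible $\mathcal C$ and every $\varepsilon\in(0,1)$,*
$$\mathbb E[\mathcal T(\varepsilon)]\le c\,\big(1+\ln(1/\varepsilon)\big).$$
*The expectation is understood as an outer expectation.*

*Proof:* See Appendix F.

If $\mathcal C\subseteq\mathcal W_a$, the bound covers every initialization, including one chosen after seeing the data. The constant comes from a covering in dimension $N^2$, and no polynomial dependence on $N$ is claimed.

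## IV. Conclusion

The convergence theory of constrained EM for incomplete snapshots has been strengthened without imposing any regularity on the closed constraint. For $K\ge N$, the contributions are:

a) for $\kappa\ge N-1$ and almost every data set, linear convergence of every EM sequence with a positive definite limit point, and uniqueness of the ML estimate when it exists;

b) an example with $\kappa=N-2$ in which convergence fails with positive probability;

c) for $\kappa\ge N$ and Gaussian data, a logarithmic bound on the expected iteration count in a fixed compact range, uniform in the constraint.

It remains open to characterize the patterns with $\kappa<N-1$ for which a) holds, and to decide when a fixed initialization almost surely leads to a local maximizer.

## Appendix

### A. Preliminary Results

Let us work with $\Theta=M^{-1}$, which ranges over a relatively closed subset $\mathcal D$ of $\mathbb H^N_{++}$. Define
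$$f(\Theta)=-\frac{\mathcal L_y(M)+m\ln\pi}{K},\qquad q(\Theta,\Sigma)=-\ln\det\Theta+\langle\Theta,\Sigma\rangle .$$
Let $\bar A_i$ select the missing entries of snapshot $i$. The Schur complement formulas give $f=-\ln\det\Theta+b$, where
$$b(\Theta)=\frac1K\sum_i\Big[\ln\det(\bar A_i\Theta\bar A_i^\dagger)+\min_{r:\,A_ir=y_i}r^\dagger\Theta r\Big].$$
Thus $b$ is concave. It is smooth in $(\Theta,y)$, and differentiating $f+\ln\det\Theta$ gives $\nabla b(\Theta)=\mathcal E(M)$. The argument $y$ is displayed only when needed.

*1) The graph of the M-step.* Suppose $v^\dagger\mathcal E(M)v=0$. Then each $v^\dagger r_i$ has zero conditional variance and zero conditional mean. Hence $v$ is supported on the sensors that are always observed, and $(A_iv)^\dagger y_i=0$ for all $i$. Since $K\ge N$, this forces $v=0$ outside a null set of data that does not depend on $M$. Discard that set, so that $\nabla b\succ0$ everywhere.

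If $\theta_1,\dots,\theta_N$ are the eigenvalues of $\Theta$, then
$$q(\Theta,\Sigma)\ge\sum_k\big(\lambda_{\min}(\Sigma)\theta_k-\ln\theta_k\big).$$
So the M-step has a solution for each $\Sigma\succ0$. Its solutions stay in a compact subset of $\mathbb H^N_{++}$ when $\Sigma$ does. The graph
$$\Gamma=\{\xi=(\Sigma,\Theta):\ \Sigma\succ0,\ \Theta\text{ minimizes }q(\cdot,\Sigma)\text{ on }\mathcal D\}$$
is closed in $\mathbb H^N_{++}\times\mathbb H^N_{++}$ and does not depend on the data.

Call $\|\nabla b(\Theta)-\Sigma\|$ the *residual* of $\xi$. Fixed points correspond to the points of $\Gamma$ with zero residual. By (1),
$$K\Theta(\nabla b(\Theta)-\Sigma)\Theta=\Phi(u)-\Psi(\xi), \tag{3}$$
where $\Psi(\xi)=\sum_iA_i^\dagger M_i^{-1}A_i+K(\Theta\Sigma\Theta-\Theta)$ is independent of $y$.

*2) Three properties of $\Gamma$.* First, adding the optimality inequalities of $\xi,\xi'\in\Gamma$ gives $\langle\Sigma-\Sigma',\Theta-\Theta'\rangle\le0$. With Minty's coordinate $z(\xi)=\Sigma-\Theta$, it follows that
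$$\|\xi-\xi'\|\le\|z(\xi)-z(\xi')\|. \tag{4}$$
Thus $\xi$ is a Lipschitz function of $z\in\mathbb H^N\cong\mathbb R^n$. In particular, a subset of $\Gamma$ on which $\|z\|\le Z$ has an $\eta$-net consisting of at most $(1+2Z/\eta)^n$ of its points.

Second, $q$ is affine in $\Sigma$, and $\Theta$ minimizes $q(\cdot,\Theta^{-1})$ over the whole cone. Therefore, for $0<\lambda<1$,
$$\xi\in\Gamma\quad\Longrightarrow\quad\xi_\lambda:=\big((1-\lambda)\Theta^{-1}+\lambda\Sigma,\ \Theta\big)\in\Gamma. \tag{5}$$

Third, for $\Theta\in\mathcal D$ and $(\Sigma',\Theta')\in\Gamma$, optimality of $\Theta'$ and concavity of $b$ give
$$f(\Theta')-f(\Theta)\le\langle\nabla b(\Theta)-\Sigma',\,\Theta'-\Theta\rangle. \tag{6}$$

*3) Decrease along the iterations.* Fix $a,R\ge1$ and let $\|y\|\le R$. Since $b$ is quadratic in $y$, there is $L=cR^2\ge1$ with the following properties on $\mathcal W_{2a}$: $|f|\le L$, $\|\nabla b\|\le L/(4a)$, and $\nabla b$ is $L$-Lipschitz. Here $c$ depends only on $a$ and the pattern.

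Let $G(\Theta)=b(\Theta^{(h)})+\langle\Sigma^{(h)},\Theta-\Theta^{(h)}\rangle-b(\Theta)$, which is nonnegative. Then
$$f(\Theta^{(h)})-f(\Theta^{(h+1)})=\Big[q(\Theta^{(h)},\Sigma^{(h)})-\min_{\mathcal D}q(\cdot,\Sigma^{(h)})\Big]+G(\Theta^{(h+1)}). \tag{7}$$
Both terms are nonnegative. So $f$ is nonincreasing along EM sequences, and every ML estimate is a fixed point.

Suppose both iterates lie in $\mathcal W_a$, and put $g=\nabla G(\Theta^{(h+1)})=\Sigma^{(h)}-\Sigma^{(h+1)}$. Then $\Theta^{(h+1)}-g/L\in\mathcal W_{2a}$, and
$$0\le G(\Theta^{(h+1)}-g/L)\le G(\Theta^{(h+1)})-\frac{\|g\|^2}{2L}.$$
Consequently,
$$f(\Theta^{(h)})-f(\Theta^{(h+1)})\ge\frac{\|\Sigma^{(h+1)}-\Sigma^{(h)}\|^2}{2L}. \tag{8}$$

*4) Two standard facts* [18].

(S1) A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a Lipschitz extension to $\mathbb R^d$. The points where the extension is not differentiable, or has a singular derivative, have a null image. This follows from Rademacher's theorem and the area formula.

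(S2) A subset of $\mathbb R^d$ that has outer density zero at each of its points is null. This follows from the Lebesgue density theorem.

### B. Proof of Proposition 1

The proof has four parts. The first two establish an error bound, and the last two derive the items of the proposition.

*1) Directions that the data cannot reach.* Let us show that the following holds for almost every $y$:

> (P) At every fixed point, each $H\in\mathbb H^N$ with $H_iu_i=0$ for all $i$ is positive or negative semidefinite.

Suppose first that $K_{kk}=N-1$ for some $k$. Then $\kappa\ge N-1$ forces $T_k\subseteq T_l$ for all $l$, so $N-1$ snapshots are complete. For almost every $y$ they are linearly independent. So are the corresponding vectors $u_i=\Theta y_i$, for every $\Theta$. As $H$ annihilates them, its rank is at most one, and (P) follows.

Otherwise $K_{kk}\ge N$ for all $k$, and Lemma 1 of Appendix C applies. If some $H\ne0$ satisfies $H_iu_i=0$ for all $i$, then $u$ belongs to one of the cones $\mathcal S_\Lambda$ defined there.

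Fix positive integers $a,R,\Lambda$. Consider the data with $\|y\|\le R$ that have a fixed point $\Theta\in\mathcal W_a$ with $u\in\mathcal S_\Lambda$. The corresponding point $\xi$ lies in
$$\Gamma'=\{(\Sigma,\Theta)\in\Gamma:\ \Theta\in\mathcal W_a,\ \|\Sigma\|\le L\}. \tag{9}$$
For small $\eta$, choose an $\eta$-net of $\Gamma'$ with at most $c\eta^{-n}$ points, independently of $y$. Let $\xi'$ be a net point within $\eta$ of $\xi$, and put $u_i'=(M'_i)^{-1}y_i$. By (3) and smoothness,
$$\|u'\|\le aR,\qquad \operatorname{dist}(u',\mathcal S_\Lambda)\le c\eta,\qquad\|\Phi(u')-\Psi(\xi')\|\le c\eta .$$

For each net point, Lemma 1(b), after rescaling, bounds the volume of these $u'$ by $c\eta^{n+1/2}$. The linear map $u'\mapsto y$ has Jacobian at most $a^{2m}$. Summing over the net, the data under consideration have outer measure at most $c\eta^{1/2}$. Letting $\eta\to0$ and taking the union over $a,R,\Lambda$ shows that $H=0$ is the only solution, for almost every $y$. This proves (P).

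*2) An error bound.* Let us show that, for almost every $y$, each fixed point $\xi^\star=(\Sigma^\star,\Theta^\star)$ admits $c,r>0$ such that
$$\|\Theta-\Theta^\star\|\le c\,\|\nabla b(\Theta)-\Sigma\|\quad\text{for all }\xi\in\Gamma\text{ with }\|\xi-\xi^\star\|\le r. \tag{10}$$

For $\omega=(\lambda,y)\in(0,1)\times\mathbb C^m$ and $\xi\in\mathbb H^N\times\mathbb H^N_{++}$, define the smooth map
$$F(\xi,\omega)=(1-\lambda)\Theta^{-1}+\lambda\nabla b(\Theta;y)-\Sigma .$$
It satisfies
$$F(\xi_\lambda,\omega)=\lambda\,(\nabla b(\Theta;y)-\Sigma). \tag{11}$$

If $y$ satisfies (P) and $\Theta$ is a fixed point, then $\partial_\omega F$ is onto. To see this, let $X$ be orthogonal to its range, and put $H=MXM$. By (1), variations of $y$ give $H_iu_i=0$ for all $i$. The variation of $\lambda$ then gives $\sum_i\operatorname{tr}(M_i^{-1}H_i)=0$. Since $H$ is semidefinite, every $H_i$ vanishes. Every sensor is observed, so $H$ has zero diagonal, and therefore $H=0$.

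Let $\mathcal Z$ be the set of all $(\xi,\omega)$ at which $F=0$ and $\partial_\omega F$ is onto. Near a point of $\mathcal Z$, split the $2m+1$ real coordinates of $\omega$ as $(\omega',\omega'')$, with $\omega'\in\mathbb R^n$ and $\partial_{\omega'}F$ invertible. Apply the inverse function theorem to $(\xi,\omega)\mapsto(\xi,F,\omega'')$. It provides an open product neighborhood and a Lipschitz function $g$ such that, on this neighborhood,
$$\|\omega'-g(\xi,\omega'')\|\le c\,\|F(\xi,\omega)\|. \tag{12}$$
Countably many such neighborhoods cover $\mathcal Z$.

In each of them, restrict $\xi$ to $\Gamma$. By (4), the map
$$\Xi(z(\xi),\omega'')=(g(\xi,\omega''),\omega'')$$
is well defined and Lipschitz from a subset of $\mathbb R^{2m+1}$ to $\mathbb R^{2m+1}$. Extend it as in (S1), and let $\mathcal N$ be the union of the resulting null images.

Suppose $\omega\notin\mathcal N$, $\bar\xi\in\Gamma$, and $(\bar\xi,\omega)\in\mathcal Z$. Then $\Xi(z(\bar\xi),\omega'')=\omega$, so $\Xi$ has an invertible derivative at that point. For $\xi\in\Gamma$ near $\bar\xi$, (4) and (12) yield
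$$\|\xi-\bar\xi\|\le c\,\|\Xi(z(\xi),\omega'')-\omega\|\le c\,\|F(\xi,\omega)\|. \tag{13}$$

By Fubini's theorem, for almost every $y$ there is $\lambda\in(0,1)$ with $(\lambda,y)\notin\mathcal N$. Take such a $y$ that also satisfies (P). For every fixed point, (5) and (11) show that $\xi^\star_\lambda\in\Gamma$ and $(\xi^\star_\lambda,\omega)\in\mathcal Z$. Applying (13) to $\xi_\lambda$ and $\xi_\lambda^\star$ gives (10).

*3) Proof of the first item.* Restrict attention to data satisfying (P) and (10). By (10), fixed points are isolated. They form a closed subset of $\mathbb H^N_{++}$, so every compact subset contains finitely many.

Call $(y,\Theta,\tilde\Theta)$ a *tie* if $\Theta\ne\tilde\Theta$ are fixed points for $y$ with the same value of $f$. At a tie, $u\ne\tilde u$. Indeed, if $u=\tilde u$, then $H=\tilde M-M\ne0$ satisfies $H_iu_i=0$ for all $i$, and is semidefinite by (P). The sums $\sum_i\ln\det M_i$ and $\sum_i\ln\det\tilde M_i$ then differ, while the quadratic terms $y_i^\dagger u_i$ agree. This contradicts the equality of the two values of $f$.

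For each tie, choose an integer $s$ such that (10) holds at both fixed points with $r=1/s$. Take $s$ large enough that the closed balls of radius $1/s$ about $\Theta$ and $\tilde\Theta$ lie in $\mathbb H^N_{++}$. Group the ties by $s$ and by the cell containing $(\xi,\tilde\xi)$ in a grid whose cells have diameter less than $1/s$. This gives countably many groups.

Fix a tie, and let $(y',\Theta',\tilde\Theta')$ belong to its group, with $\Delta=y'-y$ small. Since $\Sigma'=\nabla b(\Theta';y')$, (10) gives
$$\|\Theta'-\Theta\|\le c\,\|\nabla b(\Theta';y)-\nabla b(\Theta';y')\|\le c\|\Delta\|.$$
Hence also $\|\Sigma'-\Sigma\|\le c\|\Delta\|$. Using (6) in both directions, with data $y$, gives $|f(\Theta';y)-f(\Theta;y)|\le c\|\Delta\|^2$. Expanding in the data,
$$f(\Theta';y')-f(\Theta;y)=\tfrac2K\operatorname{Re}(u^\dagger\Delta)+O(\|\Delta\|^2).$$
The same formula holds with tildes. Both triples are ties, so subtraction gives
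$$\operatorname{Re}\big((u-\tilde u)^\dagger\Delta\big)=O(\|\Delta\|^2).$$
As $u\ne\tilde u$, the set of data occurring in this group has outer density zero at $y$. By (S2), that set is null. Thus almost every $y$ has no tie. ML estimates are fixed points with a common likelihood, so there is at most one.

*4) Proof of the second item.* Let $\Theta^\star\succ0$ be a limit point of $\Theta^{(h)}$. Then $f(\Theta^{(h)})$ decreases to $f(\Theta^\star)$, so the bracket in (7) tends to zero. Passing to the limit along the subsequence shows that $\Theta^\star$ is a fixed point. Any other positive definite limit point would be a fixed point with the same likelihood. By the first item, there is none.

Suppose the sequence does not converge to $\Theta^\star$. Then there is a closed ball $U\subset\mathbb H^N_{++}$ about $\Theta^\star$ with $\Theta^{(h)}\in U$ and $\Theta^{(h+1)}\notin U$ for infinitely many $h$. For these indices, $\Sigma^{(h)}$ lies in the compact set $\nabla b(U)\subset\mathbb H^N_{++}$. Hence $\Theta^{(h+1)}$ stays in a compact subset of $\mathbb H^N_{++}$. This produces a second positive definite limit point, which is impossible.

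Now put $\delta_h=\|\Sigma^{(h)}-\Sigma^{(h-1)}\|$ and $e_h=f(\Theta^{(h)})-f(\Theta^\star)\ge0$. The point $(\Sigma^{(h-1)},\Theta^{(h)})\in\Gamma$ has residual $\delta_h$ and tends to $\xi^\star$. For large $h$, (10) and the Lipschitz continuity of $\nabla b$ give
$$\|\Theta^{(h)}-\Theta^\star\|\le c\delta_h,\qquad\|\Sigma^{(h-1)}-\Sigma^\star\|\le\delta_h+\|\Sigma^{(h)}-\Sigma^\star\|\le c\delta_h.$$
By (6) and (8), for some $c'>0$,
$$e_h\le\langle\Sigma^\star-\Sigma^{(h-1)},\Theta^{(h)}-\Theta^\star\rangle\le c\delta_h^2\le c'(e_{h-1}-e_h).$$
Thus $e_h\le\vartheta^2e_{h-1}$ for large $h$, with $\vartheta^2=c'/(1+c')$. Moreover, $\|\Theta^{(h)}-\Theta^\star\|\le c\sqrt{e_{h-1}}$. Matrix inversion is Lipschitz near $\Theta^\star$, so both estimates of the second item follow. ∎

### C. Lemma 1 and Its Proof

Call $H\in\mathbb H^N$ *normalized* if it has a diagonal entry of modulus one, or if it has zero diagonal and an off-diagonal entry of modulus one. Every nonzero Hermitian matrix is a real multiple of a normalized one. Let $\mathcal S_\Lambda$ be the closed cone of those $u\in\mathbb C^m$ for which some normalized $H$ with $\|H\|\le\Lambda$ satisfies $H_iu_i=0$ for all $i$.

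**Lemma 1.** *Suppose $K_{kk}\ge N$ for all $k$. For $\Psi\in\mathbb H^N$ and $\eta>0$, let*
$$\mathcal U=\{u\in\mathbb C^m:\ \|u\|\le1,\ \|\Phi(u)-\Psi\|\le\eta\}.$$

*(a) If $\kappa\ge N$, then $\operatorname{vol}\mathcal U\le c\eta^n$.*

*(b) If $\kappa\ge N-1$ and $\eta\le1$, then $\operatorname{vol}\{u\in\mathcal U:\operatorname{dist}(u,\mathcal S_\Lambda)\le\eta\}\le c\eta^{n+1/2}$.*

*The constants depend only on the pattern and, in (b), on $\Lambda$.*

*Proof:* Let $x_k\in\mathbb C^K$ have entries $x_k(i)=(A_i^\dagger u_i)(k)$. It ranges over the space $\mathbb C^{T_k}$ of vectors supported on $T_k$. The map $u\mapsto(x_1,\dots,x_N)$ only rearranges coordinates, and $\Phi(u)(k,s)=x_s^\dagger x_k$.

Let $\Pi_l$ be the orthogonal projector onto $\mathbb C^{T_l}$. For $k<l$, define
$$d_{kl}=\operatorname{dist}\big(\Pi_lx_k,\ \operatorname{span}\{\Pi_lx_s:s<k\}\big),$$
$$E_{kl}=\{w\in\mathbb C^{T_k\cap T_l}:\ w^\dagger x_s=0\text{ for all }s<k\}.$$
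Writing $P_E$ for the orthogonal projector onto $E$, one has
$$d_{kl}\ge\|P_{E_{kl}}x_k\|,\qquad\dim E_{kl}\ge\kappa-k+1\ge1. \tag{14}$$
In particular, all $d_{kl}$ are positive almost everywhere.

Set $\alpha=1$ in case (a), and $\alpha=1-\frac1{2N(N-1)}$ in case (b). In both cases, $\dim E_{kl}>\alpha(N-k)$.

*Integration over one sensor.* Fix $x_1,\dots,x_{k-1}$ with $d_{sk}>0$ for all $s<k$. Let $B_k$ be the set of $x_k$ with $\|x_k\|\le1$ and $|x_s^\dagger x_k-\Psi(k,s)|\le\eta$ for all $s\le k$. Let us prove that
$$\int_{B_k}\prod_{l>k}d_{kl}^{-2\alpha}\,dx_k\le c\,\eta\prod_{s<k}(\eta/d_{sk})^{2\alpha}. \tag{15}$$

Write $x_k=p+v$, where $p$ lies in $\operatorname{span}\{\Pi_kx_s:s<k\}$ and $v$ lies in its orthogonal complement in $\mathbb C^{T_k}$. This complement has dimension $D=K_{kk}-k+1\ge N-k+1$, and it contains every $E_{kl}$.

Express $p$ in the Gram–Schmidt basis of the span. Given its earlier coordinates, the $s$-th constraint confines coordinate $s$ to a disc of radius $\eta/d_{sk}$. That coordinate also lies in the unit disc. Hence the admissible $p$ have volume at most
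$$\prod_{s<k}\pi\min(1,\eta/d_{sk})^2\le c\prod_{s<k}(\eta/d_{sk})^{2\alpha}. \tag{16}$$

Given $p$, the constraint $s=k$ confines $t=\|v\|^2$ to an interval $J\subseteq[0,1]$ of length at most $2\eta$. If $k=N$, the integral over $v$ is therefore at most $c\eta$.

If $\ell=N-k\ge1$, then (14) and the arithmetic–geometric mean inequality bound the integrand by $\sum_{l>k}\|P_{E_{kl}}v\|^{-2\alpha\ell}$. In polar coordinates, each summand integrates to
$$c\int_Jt^{D-1-\alpha\ell}\,dt\ \cdot\ \mathbb E\|P_{E_{kl}}\hat v\|^{-2\alpha\ell},$$
with $\hat v$ uniform on the unit sphere of $\mathbb C^D$. The integral over $J$ is at most $2\eta$, since $D-1\ge\ell$. With $e=\dim E_{kl}$, the variable $\|P_{E_{kl}}\hat v\|^2$ is $\operatorname{Beta}(e,D-e)$, or equals one if $e=D$. Since $e>\alpha\ell$, the expectation is finite. It depends on the subspace only through $e$, so it is uniformly bounded. This proves (15).

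*Iteration.* For a measurable subset of $\mathcal U$, let $V_k$ be the volume of its section at fixed $x_1,\dots,x_k$. Suppose that, almost everywhere,
$$V_k\le c\,\eta^{\gamma_k}\prod_{s\le k<l}d_{sl}^{-2\alpha}. \tag{17}$$
Integrating over $x_k\in B_k$ and using (15) gives (17) for $k-1$, with
$$\gamma_{k-1}=\gamma_k+1+2\alpha(k-1).$$
Starting from $\gamma_N=0$ yields $\gamma_0=N+\alpha N(N-1)$. In case (a) this equals $n$, as required. In case (b) it equals $n-1/2$, so it suffices to gain one more power of $\eta$.

*The gain near $\mathcal S_\Lambda$.* The equations $H_iu_i=0$ say that $\Pi_l\sum_kH(l,k)x_k=0$ for all $l$. Thus, if $u$ is within $\eta$ of $\mathcal S_\Lambda$, some normalized $H$ satisfies
$$\Big\|\Pi_l\sum_kH(l,k)x_k\Big\|\le\Lambda\eta\qquad\text{for all }l. \tag{18}$$
Take a finite union over the position of the unit entry, and relabel the sensors. Two cases remain.

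Suppose $|H(N,N)|=1$. Then (18) with $l=N$ gives $\|v\|\le\Lambda\eta$ in the integration over $x_N$. The admissible $v$ have volume at most $c\eta^2$ instead of $c\eta$. This increases $\gamma_{N-1}$ by one.

Suppose instead that $H$ has zero diagonal and $|H(N-1,N)|=1$. Fix $x_1,\dots,x_{N-2}$ and choose a unit vector $w\in E_{N-1,N}$. Taking inner products with $w$ in (18), for $l=N$ and $l=N-1$, gives
$$|w^\dagger x_{N-1}|\le\Lambda\eta,\qquad|w^\dagger x_N|\le\Lambda\eta .$$
Drop the constraint on $x_{N-1}^\dagger x_N$, so that these two vectors can be integrated separately.

For $l\in\{N-1,N\}$, split $\mathbb C^{T_l}$ orthogonally into $\operatorname{span}\{\Pi_lx_s:s\le N-2\}$, the line $\mathbb Cw$, and a remainder of dimension $K_{ll}-N+1\ge1$. The first component is estimated as in (16). The second contributes $c\eta^2$. The third contributes $c\eta$, by the constraint on $\|x_l\|^2$.

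Hence (17) holds with $\gamma_{N-2}=6+4\alpha(N-2)$. This exceeds its previous value by $4-2\alpha\ge2$, which completes the proof of (b). ∎

### D. Proof of Corollary 1

It suffices to show that the sets $\{M\in\mathcal C:\mathcal L_y(M)\ge t\}$ are compact in $\mathbb H^N_{++}$. An ML estimate then exists, and every EM sequence has a positive definite limit point.

In the first case, every $M_i$ has eigenvalues at least $\sigma^2$. If snapshot $i$ observes sensor $k$, the largest of them is at least $M(k,k)$. Since every sensor is observed,
$$Kf\ge(m-1)\ln\sigma^2+\ln M(k,k)\qquad\text{for all }k.$$
This bounds $\operatorname{tr}M$ on each of the sets above.

In the second case, let $S$ be the given set of $d+1$ sensors. Let $Y_S=\sum_iy_{i,S}y_{i,S}^\dagger$, summed over the snapshots that observe all of $S$. For almost every $y$, $Y_S\succ0$.

Put $\sigma^2=\lambda_{\min}(M)$. By the rank bound, the principal block $M_S$ has $\sigma^2$ as an eigenvalue. Also $y_i^\dagger M_i^{-1}y_i\ge y_{i,S}^\dagger M_S^{-1}y_{i,S}$ for these snapshots. Hence
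$$Kf\ge m\ln\sigma^2+\lambda_{\min}(Y_S)/\sigma^2 .$$
This keeps $\sigma^2$ away from zero on each of the sets above, and the first case applies. ∎

### E. Proof of Proposition 2

*1) The constraint.* Let the first $N-2$ snapshots be the complete ones. Let $x_i$ denote the first $N-1$ entries of snapshot $i$, and $w_i$ its last entry when observed. For $\beta=(\beta_1,\beta')\in\mathbb C\times\mathbb C^{N-2}$ and $\tau>0$, put
$$M(\beta,\tau)=\tau\begin{bmatrix}I&\beta\\ \beta^\dagger&1+\|\beta\|^2\end{bmatrix}.$$
Under this covariance, the last entry given $x_i$ has mean $\beta^\dagger x_i$ and variance $\tau$. When $N=2$, $\beta'$ is absent and empty sums are zero.

Let $\gamma(t)=(1+1/t)e^{jt}$ for $t\ge1$. Define $\mathcal C$ as the set of matrices $M(\beta,\tau)$ with $\|\beta'\|\le1$ and
$$(\beta_1,\tau)\in\{(\gamma(t),1+e^{-t}):t\ge1\}\ \cup\ \{(\beta_1,1):|\beta_1|=1\}.$$
This is a compact subset of $\mathbb H^N_{++}$.

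Suppose a point of the spiral or of the unit circle lies at distance $\delta<1/(2t^2)$ from $\gamma(t)$. Comparing moduli shows that it equals $\gamma(t')$ with $|t'-t|<1$. Comparing arguments then gives
$$|t'-t|\le\pi\delta/2. \tag{19}$$

*2) The data.* Consider the data point $y^0$ with $x_i=s_0e_{i+1}$ for $i\le N-2$, $x_{N-1}=s_0e_1$, and all other entries zero. Here the $e_k$ are coordinate vectors and $s_0>0$ is small. On a sufficiently small compact neighborhood of $y^0$:

- the vectors $x_i$ span $\mathbb C^{N-1}$, and $S_x=\sum_i\|x_i\|^2<1$;
- for $|\beta_1|\le2$, the equations $w_i=\beta^\dagger x_i$, $i\le N-2$, have a unique solution $\beta'=\zeta(\beta_1)$, which is affine in $\beta_1$ and has norm at most one.

All constants below are uniform on this neighborhood. Define
$$\rho(\beta)=\sum_{i\le N-2}|w_i-\beta^\dagger x_i|^2,\qquad\chi(\beta)=\sum_{i>N-2}|\beta^\dagger x_i|^2,$$
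and $\psi(\tau)=m\ln\tau+S_x(1/\tau-1)$. Up to a constant, $-\mathcal L_y$ equals
$$V(\beta,\tau)=\psi(\tau)+\rho(\beta)/\tau .$$
On $[1,2]$, $1/2\le\psi'\le m$. Hence $e^{-t}/2\le\psi(1+e^{-t})\le me^{-t}$.

*3) Two estimates.* Write $V_h$ and $\rho_h$ for the values at iterate $h$. Evaluating the conditional moments shows that the M-step minimizes
$$U_h(\beta,\tau)=V(\beta,\tau)+\frac{\chi(\beta-\beta^{(h)})}{\tau}+(K-N+2)\Big(\ln\frac\tau{\tau^{(h)}}+\frac{\tau^{(h)}}\tau-1\Big).$$
The last two terms are nonnegative and vanish at the current iterate. Therefore $0\le V_{h+1}\le V_h$, and each of $\rho_h$, $\rho_{h+1}$, and $\chi(\beta^{(h+1)}-\beta^{(h)})$ is at most $2V_h$. Since the $x_i$ span,
$$\|\beta^{(h+1)}-\beta^{(h)}\|\le c\sqrt{V_h}. \tag{20}$$

Next, keep $\beta_1$ and $\tau$ fixed, and move $\beta'$ a fraction $s$ of the way to $\zeta(\beta_1)$. This move is feasible. It multiplies $\rho$ by $(1-s)^2$, and the value of $\chi$ at the increment is at most $cs^2\rho_h$. Taking $s=1/(1+c)$ gives a constant $c_0\in(0,1)$ with
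$$V_{h+1}\le V_h-c_0\rho_h. \tag{21}$$

*4) The iterates follow the spiral.* Start from $\beta^{(0)}=(\gamma(t_0),0)$ and $\tau^{(0)}=1+e^{-t_0}$, with $t_0$ large. Restrict the data to the interior of the above neighborhood, and require $\rho_0<e^{-t_0}$. This open set contains $y^0$.

Let us show by induction that iterate $h$ lies on the spiral, at a parameter $t_h$, and that
$$V_h\le4me^{-t_h}. \tag{22}$$
This holds for $h=0$. If it holds at $h$, then $e^{-t_h}\le2V_0\le8me^{-t_0}$, so $t_h$ is large. By (19) and (20), the next iterate lies on the spiral and
$$|t_{h+1}-t_h|\le ce^{-t_h/2}. \tag{23}$$
For $t_0$ large enough, this gives $e^{|t_{h+1}-t_h|}\le(1-c_0/2)^{-1}\le2$.

If $\rho_h\le V_h/2$, then $V_{h+1}\le V_h\le2\psi(\tau^{(h)})\le2me^{-t_h}$. Otherwise, (21) gives $V_{h+1}\le(1-c_0/2)V_h$. In both cases (22) holds at $h+1$.

*5) The iterates do not converge.* Suppose $t_h$ does not tend to infinity. Then a subsequence of the iterates converges to a point on the spiral, with parameter $t^\star$. By (21), $\rho_h\to0$. So this point has $\beta'=\zeta(\beta_1)$, and $V_h$ decreases to $\psi(1+e^{-t^\star})$.

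For every feasible $(\beta,\tau)$, one has $V_{h+1}\le U_h(\beta,\tau)$. Choose $\beta=(\gamma(t),\zeta(\gamma(t)))$ and $\tau=1+e^{-t}$, and pass to the limit along the subsequence. This gives
$$\psi(1+e^{-t^\star})\le\psi(1+e^{-t})+O\big((t-t^\star)^2\big).$$
Since $\psi'\ge1/2$, the inequality fails for $t$ slightly larger than $t^\star$.

Hence $t_h\to\infty$, and (23) gives $t_{h+1}-t_h\to0$. Every point of the unit circle is therefore a limit point of the entry $M^{(h)}(1,N)$. ∎

### F. Proof of Proposition 3

Fix an integer $R\ge1$ and restrict to $\|y\|\le R$. Take $L=cR^2$ as in Appendix A, and $\Gamma'$ as in (9). The constants below do not depend on $R$, $\varepsilon$, or $\mathcal C$.

For $\eta\in(0,1]$, fix an $\eta$-net of $\Gamma'$ with at most $c(L/\eta)^n$ points. Assign each point of $\Gamma'$ to a nearest net point. This divides $\Gamma'$ into cells of diameter at most $2\eta$.

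Let $\nu_\eta(y)$ count the net points with residual at most $(L+2)\eta$. The residual is $(L+1)$-Lipschitz on $\Gamma'$. Hence at most $\nu_\eta$ cells contain a point with residual at most $\eta$.

By (3), the change of variables $y_i=M_iu_i$, and Lemma 1(a) rescaled to the ball $\|u\|\le aR$, each net point is counted on a set of data of volume at most $cR^{2m-2n}(L\eta)^n$. Thus
$$\int_{\|y\|\le R}\nu_\eta(y)\,dy\le cR^{2m+2n}, \tag{24}$$
uniformly in $\eta$.

Consider any EM sequence in $\mathcal W_a$. For $h\ge1$, the point $(\Sigma^{(h-1)},\Theta^{(h)})\in\Gamma'$ has residual $\delta_h=\|\Sigma^{(h)}-\Sigma^{(h-1)}\|$. By (6), the values of $f$ at two points of one cell, both with residual at most $\eta$, differ by at most $3\eta\cdot2\eta=6\eta^2$. Since $f$ is nonincreasing along the sequence:

- each cell contains at most $1+48L$ indices with $\eta/2<\delta_h\le\eta$, because (8) gives each of them a preceding decrease of at least $\eta^2/(8L)$;
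- each cell contains at most $7$ indices with $\delta_h\le\eta$ and $f(\Theta^{(h)})-f(\Theta^{(h+1)})>\eta^2$.

Also, (8) and $|f|\le L$ allow at most $4L^2$ indices with $\delta_h>1$.

Let $s$ be the least integer with $4^{-s}\le\varepsilon/K$. Sorting the indices by the size of $\delta_h$ gives
$$\mathcal T(\varepsilon)\le1+4L^2+(1+48L)\sum_{k=0}^{s-1}\nu_{2^{-k}}+7\nu_{2^{-s}}.$$
The right-hand side is measurable and does not depend on the sequence. By (24), its integral over $\|y\|\le R$ is at most $c(1+s)R^{2m+2n+2}$.

On the shell $R-1\le\|y\|\le R$, the Gaussian density of $y$ is at most $ce^{-c'(R-1)^2}$. Summing over $R$ gives $\mathbb E[\mathcal T(\varepsilon)]\le c(1+s)$, which proves the proposition. ∎
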